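# Rounding fractional flows node by node: $\Omega(m\log\frac{n^2}{m})$ with costs, and faster without

Claude

*Autonomous unpublished manuscript*

## Abstract

Kang and Payor round a fractional circulation in $O(m\log\frac{n^2}{m})$ time by adding one node at a time and cancelling the fractional cycles it closes. We show that this is the optimal time for the method, at every density. Any zero-error algorithm that receives the nodes online, and cancels all fractional cycles after each one without increasing the cost, needs $\Omega(m\log\frac{n^2}{m})$ cell probes. This holds even for costs in $\{0,1\}$ on a graph known in advance.

The costs are essential. If the algorithm must instead preserve every flow value in expectation, then on $O(\log n)$-bit inputs it can run in $O(m+n^{1+\varepsilon})$ expected time, for any fixed $\varepsilon>0$. For that version we prove a lower bound of $\Omega(m\log n/\log\frac{2m}{n})$ with $O(\log n)$-bit words. Thus, in this online model, linear time is possible with costs exactly when $m=\Omega(n^2)$, and for unbiased rounding exactly when $m\ge n^{1+\Omega(1)}$.

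## 1 Introduction

A fractional circulation can be made integral by pushing flow around cycles of fractional edges until none is left. The link-cut trees of [Sleator and Tarjan, 1983] do this in $O(m\log n)$ time. [Kang and Payor, 2015] treat all the edges of a new node as one batch and limit the size of the trees, obtaining $O(m\log\frac{n^2}{m})$. Their algorithm solves two problems. Pushing in the cheaper direction gives *costed* rounding, and pushing in a suitable random direction gives *unbiased* rounding.

The factor $\log\frac{n^2}{m}$ comes from balancing two terms in the analysis of a data structure, so one might expect a better structure to remove it. We consider all algorithms that see the nodes one at a time and leave no fractional cycle after each. They may use any data structure, and may cancel cycles in any order or many at once. With $\Theta(\log n)$-bit words and $O(\log n)$-bit inputs, our results are as follows.

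| Problem | Kang and Payor | Our lower bound | Our upper bound |
|---|---|---|---|
| Costed | $O(m\log\frac{n^2}{m})$ | $\Omega(m\log\frac{n^2}{m})$ | |
| Unbiased | $O(m\log\frac{n^2}{m})$ | $\Omega(m\log n/\log\frac{2m}{n})$ | $O(m+n^{1+\varepsilon})$ expected |

The two problems therefore have different complexities. At $m=n^{3/2}$, the first takes $\Theta(m\log n)$ time and the second takes $\Theta(m)$. We know of no earlier superlinear lower bound for either.

Our lower bounds use the information-transfer method of [Pătraşcu and Demaine, 2006], who proved logarithmic bounds for partial sums and dynamic connectivity. The tree over time, the bit-reversal order, the separation of probed cells and the grid of permutations all come from their work; see also [Pătraşcu and Thorup, 2011]. Batches of partial-sum operations on parallel arrays were studied by [Yu, 2016].

A lower bound for dynamic trees does not by itself give one for rounding. A rounding algorithm answers no queries, and it chooses which edges to remove, so it may dismantle a hard instance. Indeed, Kang and Payor use the same tree operations for both problems, yet one of them can be solved faster. Our main construction uses costs to take this freedom away.

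The online restriction matters. The lower bounds do not apply to algorithms that read the whole circulation first, such as the scaling method of [Cohen, 1995]. Our bounds for unbiased rounding also leave a gap when $m$ is $\omega(n)$ but $n^{1+o(1)}$.

Section 2 gives the model and tools. Sections 3 and 4 prove the lower bounds, and section 5 presents the unbiased algorithm.

## 2 Background

### 2.1 Node-by-node rounding

The input is a circulation $f$ on a simple graph with oriented edges. There are at most $n$ nodes and at most $m$ edges, where $n$ is large and $n\le m\le n^2/2$. Both bounds are known to the algorithm. Logarithms are binary.

*Step* $t$ reveals node $t$ and its edges to earlier nodes, with their flows and costs. A *node-by-node algorithm* maintains, possibly implicitly, a flow $f'$ on the revealed edges. New edges enter with $f'=f$. The algorithm then adds to $f'$ a circulation supported on the currently fractional edges, so that:

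- $\lfloor f(e)\rfloor\le f'(e)\le\lceil f(e)\rceil$ for every edge $e$;
- the edges that remain fractional form a forest.

It ends the step by reporting the edges that became integral, with their values. Since the fractional edges form a forest, the reports determine $f'$. After the last step $f'$ is a circulation, so the forest has no leaf and $f'$ is integral.

The algorithm is *costed* if the circulation added in each step has nonpositive cost. It is *unbiased* if $\mathbf E[f'(e)]=f(e)$ after every step. The two versions of Kang and Payor's algorithm meet these definitions.

Any sequence of steps can be completed to a circulation by one *closing node* joined to all unbalanced nodes. Our instances end with such a node.

### 2.2 The cell-probe model

Memory consists of $2^w$ cells of $w\ge\log n$ bits. A *probe* reads or writes one cell. Computation and access to the current step's input are free, but information passes between steps only through memory. The algorithm may consult a random string, and its reports must be valid for every such string.

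We define *time* as $m$ plus the number of probes. Lower bounds in this model apply to the word RAM.

### 2.3 Information transfer

Fix the random string. Let $I$ and $J$ be consecutive intervals of steps, and let $P_I$ and $P_J$ be the sets of cells probed in them. For $0<p\le\frac12$, put
$$L(I,J)=(2w+1)\,|P_I\cap P_J|+2p\,|P_I|+\log(1/p)\,|P_J|.$$

Let $\mathcal X$ be a finite set of inputs that agree before $I$. The *splice* of $X'$ with $X$ follows $X'$ to the end of $I$ and then follows $X$ through $J$. Call $\mathcal G\subseteq\mathcal X$ *separated* if any two of its members can be named $X$ and $X'$ so that the reports made in $J$ on $X$ would be invalid on the splice.

**Lemma 1.** *If $\mathcal G$ is separated and $|\mathcal G|=\gamma|\mathcal X|$, then the average of $L(I,J)$ over $\mathcal X$ is at least $\gamma\log|\mathcal X|-2$.*

*Proof.* Choose $j\ge0$ with probability $2^{-j-1}$, and then a uniformly random list of $j$ pairs (address, contents). Independently colour each cell red with probability $p$, and blue otherwise. Say that an input *fits* if:

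- the list gives the cells of $P_I\cap P_J$ in order, with their contents at the end of $I$;
- $P_I\setminus P_J$ is blue and $P_J\setminus P_I$ is red.

Since $1-p\ge2^{-2p}$, an input fits with probability at least $2^{-1-L(I,J)}$.

Suppose $X$ and $X'$ both fit, and consider a cell probed in $J$ on $X$. If it is listed, it has the same contents at the end of $I$ in both runs. Otherwise it is red and unlisted, so neither run probes it in $I$, and again its contents agree. Hence on the splice the algorithm repeats in $J$ its execution on $X$.

It follows that at most one member of $\mathcal G$ fits, so $\sum_{\mathcal G}2^{-1-L(I,J)}\le1$. By convexity, the average of $L(I,J)$ over $\mathcal G$ is at least $\log|\mathcal G|-1$. Multiply by $\gamma$ and use $\gamma\log\gamma\ge-1$. $\square$

We will group steps into *rounds*. Make $k=(2B)^h\le n$ consecutive rounds the leaves of a complete $2B$-ary tree. For every internal vertex and each of its last $B$ children, form the *pair* $(I,J)$ in which $J$ is that child's interval and $I$ is the union of its earlier siblings.

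**Lemma 2.** *Let $p=1/(2B)$. If these rounds make $T$ probes, then the sum of $L(I,J)$ over all pairs is at most $5wT$.*

*Proof.* Charge a cell of $P_I\cap P_J$ to its first probe in $J$. The preceding probe of that cell lies in $I$, and these two probes determine the pair. So $\sum|P_I\cap P_J|\le T$.

On each of the $h$ levels, $\sum|P_I|\le BT$ and $\sum|P_J|\le T$. The total is at most $(2w+1+h+h\log 2B)T$, and $h\le h\log2B=\log k\le w$. $\square$

For $k$ a power of two, let $\pi(t)$ be the reversal of the $\log k$ bits of $t\bmod k$. For a power of two $\ell\le k$, an *aligned block* consists of $\ell$ consecutive integers starting at a multiple of $\ell$. Two facts follow from the binary expansions:

- An aligned block of length $\ell$ has one $\pi$-value in each of the $\ell$ equal segments of $\{0,\dots,k-1\}$.
- In increasing order, these values come alternately from the first and second halves of the block, starting with the first.

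### 2.4 Link-cut trees and top trees

Link-cut trees support links, cuts, path additions, path minima and path lengths in $O(\log n)$ amortized time.

We also use top trees [Alstrup et al., 2005, Theorem 1]. A *boundary node* of a subtree is a node of it that is incident to an edge outside it. A *top tree* is a binary hierarchy of subtrees, called *clusters*, each with at most two boundary nodes. Its leaves are the edges, its root is the whole tree, and each non-leaf cluster is the edge-disjoint union of its children. Top trees of height $O(\log n)$ can be maintained in $O(\log n)$ time per link or cut. Each update creates and destroys $O(\log n)$ clusters and leaves the others, with their descendants and boundaries, unchanged.

## 3 Costed rounding needs $\Omega(m\log\frac{n^2}{m})$

**Theorem 1.** *Every costed node-by-node algorithm makes $\Omega(m\log\frac{n^2}{m})$ expected probes on some input with $O(w)$-bit flow values. The graph, the node order and the costs can be fixed in advance, with all costs in $\{0,1\}$.*

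We store about $m/n$ arrays, each of length about $n^2/m$, along one path. A single new node updates all the arrays. A node of degree two then forces the algorithm to check one prefix sum in every array.

### 3.1 Preliminaries

We measure flow in units of $1/Q$, so an edge becomes integral when its value reaches $0$ or $Q$. The instance begins with a directed path of cost-0 edges, the *backbone*.

Each later node, except the closing node, is a *control node* $u$. It is specified by a sign and some node-disjoint subpaths of the backbone, each with a positive *amount*.

- To *add* $\alpha$ to the subpath from $a$ to $b$, it has edges $a\to u\to b$ with flow $\alpha$.
- To *subtract* $\alpha$, it has edges $b\to u\to a$ with flow $\alpha$.

These edges have cost 1. Let $A(u)$ be their total flow. We say $u$ is *absorbed* if all its edges are rounded to 0 in its own step. By conservation, the backbone then changes exactly as specified.

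**Lemma 3.** *Suppose that just before $u$ arrives the fractional edges are exactly the backbone, and that $A(u)<Q$. Then for any costed algorithm:*

1. *If no backbone edge becomes integral, $u$ is absorbed.*
2. *No backbone value changes by more than $2A(u)$.*
3. *If $u$ has only one subpath, with amount $\alpha$, the values on it move in the specified direction, by at most $\alpha$.*

*Proof.* The cost does not increase, so the new values on the edges of $u$ are nonnegative and sum to at most $A(u)$.

For (1), the backbone is connected, so at most one edge of $u$ stays fractional. None reaches $Q$, so the others are 0. As $u$ is balanced, the last one is 0 too.

For (2), the change on a backbone edge equals, up to sign, the net change on the edges joining $u$ to one side of it. The absolute changes on the edges of $u$ sum to at most $2A(u)$.

For (3), there is only one cycle, and the two edges of $u$ end with a common value in $[0,\alpha]$. $\square$

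### 3.2 Instance

Let $d=\lceil m/(100n)\rceil$. Let $k$ be the largest power of two that is at most $n/(20d)$, and $R$ the largest multiple of $k$ that is at most $n/20$. Then $k\ge2$, $k=\Theta(n^2/m)$ and $dR=\Theta(m)$. Put
$$Y=R\,2^w,\qquad H=5dY,\qquad Q=3H.$$

The backbone consists of $d$ *arrays*, with one extra edge between consecutive arrays. Each array is a subpath with edges numbered $0,\dots,k-1$. Every backbone edge starts with value $H$.

Choose independent uniform $\Delta_{t,\beta}\in\{1,\dots,2^w\}$ for $0\le t<R$ and each array $\beta$. Define
$$y_{t,\beta}=\sum_{s\le t,\ \pi(s)\le\pi(t)}\Delta_{s,\beta}\ \le\ Y.$$
Round $t$ consists of five control nodes:

1. Add $\Delta_{t,\beta}$ to edges $\pi(t),\dots,k-1$ of every array $\beta$.
2. Subtract $y_{t,\beta}$ from edge $\pi(t)$ of every array $\beta$.
3. Subtract $H-1$ from the whole backbone.
4. Add $H-1$ to the whole backbone.
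5. Add $y_{t,\beta}$ to edge $\pi(t)$ of every array $\beta$.

Nodes 2 and 3 bring one edge of each array down to a single unit, and nodes 4 and 5 undo this. The closing edges have cost 0.

There are $d(k+1)+5R+1\le n$ nodes and at most $4dk+(6d+4)R\le14dR\le m$ edges. Only the flow values depend on $\Delta$.

### 3.3 Analysis

*Proof of Theorem 1.* We first show by induction that every control node is absorbed and the backbone stays fractional. Before nodes 1, 2 and 5 of a round, all backbone values lie in $[H,H+Y]$. These nodes have $A(u)\le2dY$, so by lemma 3(2) the values stay in $(0,Q)$. Nodes 3 and 4 have $A(u)=2(H-1)<Q$, and by lemma 3(3) they keep the values in $[1,H+Y]$. Lemma 3(1) completes the induction.

Divide the rounds into groups of $k$, and apply lemma 2 to each group with $B=1$. Consider a pair $(I,J)$ with $\ell$ rounds in each interval. Fix the random string and all $\Delta_{t,\beta}$ with $t\notin I$. This leaves a set $\mathcal X$ of $2^{\ell dw}$ inputs, which we claim is separated.

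The positions $\pi(I)$ and $\pi(J)$ alternate, starting with $\pi(I)$. So the values $y_{t,\beta}$ for $t\in J$ determine, from left to right, every $\Delta_{s,\beta}$ with $s\in I$. Two distinct inputs therefore differ in some $y_{t,\beta}$ with $t\in J$. Name them $X$ and $X'$ so that $y'_{t,\beta}<y_{t,\beta}$.

Suppose the reports made in $J$ on $X$ were valid on the splice. They say that every control node is absorbed and that no backbone edge becomes integral. In each completed round, the effects of nodes 2 to 5 cancel. Thus after node 3 of round $t$, edge $\pi(t)$ of array $\beta$ has value
$$H+y'_{t,\beta}-y_{t,\beta}-(H-1)\le0.$$
This is a contradiction, which proves the claim.

Lemma 1 now gives $\mathbf E[L(I,J)]\ge\ell dw-2\ge\ell dw/2$. For each of the $\log k$ values of $\ell$ there are $R/(2\ell)$ pairs. By lemma 2, the expected number of probes is at least
$$\frac{dR\log k}{20}=\Omega\!\left(m\log\frac{n^2}{m}\right).\qquad\square$$

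With large costs, we need not require that each step be free of cost increases.

**Corollary 1.** *If costs are arbitrary integers revealed online, the same probe bound holds for node-by-node algorithms that promise only that the final circulation costs no more than $f$.*

*Proof.* After any step, choose node potentials whose differences equal the costs on the fractional forest. The input could end here with a closing node whose edge costs are also potential differences. That last step could not change the cost. So $f'$ must cost no more than $f$ on the revealed edges after every step.

Now give the edges of the $j$-th control node cost $(2Q)^j$ per unit. Absorbing all earlier control nodes saves less than $(2Q)^j$. The values of $f'$ are whole units, because conservation determines them on a forest. Hence the total flow on the edges of the $j$-th node cannot increase, which is all that lemma 3 needs. $\square$

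## 4 Unbiased rounding needs $\Omega(m\log n/\log\frac{2m}{n})$

An unbiased algorithm would destroy the backbone above, since an edge at one unit is unlikely to climb back to $H$. We use connectivity instead, closely following the trade-off proof of [Pătraşcu and Demaine, 2006].

**Theorem 2.** *If $w=O(\log n)$, every unbiased node-by-node algorithm takes $\Omega(m\log n/\log\frac{2m}{n})$ expected time on some input with $O(\log n)$-bit flow values.*

### 4.1 Instance

Let $B\ge2$ be the largest power of two that is at most $2m/n$. If $B>n^{1/4}$, the claimed bound is just $\Omega(m)$, so assume otherwise. Let $k=(2B)^h$ be the largest power of $2B$ that is at most $\sqrt n$. Put $g=\lfloor n/(20k)\rfloor\ge B$ and $\delta=1/(4gm)$.

Take layers $0,\dots,k$ of $g$ nodes each. *Column* $c$ joins layer $c$ to layer $c+1$ by a permutation, initially the identity. A connection from $a$ to $b$ is a new node $z$ with edges $a\to z\to b$ of flow $\frac12$. The fractional edges thus form $g$ disjoint paths. We use two operations.

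- $Replace(c)$. For each connection from $a$ to $b$ in column $c$, add a node $z'$ with edges $b\to z'\to a$ of flow $\frac12$. All four edges of the resulting cycle must become integral. Then add connections for a uniformly random permutation.
- $Check(c)$. Let $\tau$ be the composition of columns $0,\dots,c$. Add a node $q$ that has, for each $i=1,\dots,g$, an edge from node $i$ of layer 0 and an edge to node $\tau(i)$ of layer $c+1$, both of flow $i\delta$. Then add a second such node with all edges reversed.

For $0\le t<k$, round $t$ performs $Replace(\pi(t))$, followed by $Check(\pi(s))$ for $s=Bt,\dots,Bt+B-1$. There are at most $7kg+1\le n$ nodes and $8Bkg\le m$ edges.

### 4.2 Analysis

*Proof of Theorem 2.* Call a run *successful* if every check edge is rounded to 0 in its own step. A successful check leaves all path flows at $\frac12$.

If the run has been successful so far, a check node closes exactly $g$ cycles, and they are edge-disjoint. On the $i$-th cycle the two check edges end with a common value $x$. The path edges end with $\frac12+i\delta-x$ for the first check node, and with $\frac12+x$ for the second. Some edge must become integral, so $x=0$ or $x\ge\frac12$.

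By Markov's inequality, a given check edge has value at least $\frac12$ after its step with probability at most $2g\delta$. So the run is successful with probability at least $1-2g\delta m=\frac12$.

Consider a pair $(I,J)$ of lemma 2 in which $J$ has $\ell$ rounds. Divide the columns into $M=B\ell$ equal segments. The first $M$ rounds of $I$ replace one column in each segment, and $J$ checks one column in each segment. Let those replacements vary in the first, third, fifth and later odd segments. Fix all other permutations and the random string. This gives a set $\mathcal X$ of $(g!)^{M/2}$ inputs.

The successful members of $\mathcal X$ are separated. Given two of them, take the leftmost column in which they differ. The check of $J$ in the next segment has different compositions in the two inputs. Now consider the first check of $J$ in the splice whose $\tau$ is wrong. Some path meets one check edge of flow $i\delta$ and one of flow $j\delta$, with $i\ne j$. Rounding both to 0 violates conservation on the node set of that path.

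Apply lemma 1 and average over the fixed choices:
$$\mathbf E[L(I,J)]\ge\tfrac M4\log g!-2\ge\tfrac M8\log g!.$$
Each level has $k/(2\ell)$ pairs, so by lemma 2 the expected number of probes is at least $hBk\log g!/(80w)$. Finally, $Bkg=\Theta(m)$, $\log g!=\Omega(g\log n)$ and $h=\Omega(\log n/\log\frac{2m}{n})$. $\square$

## 5 Unbiased rounding in $O(m+n^{1+\varepsilon})$

**Theorem 3.** *Fix $\varepsilon>0$. Suppose the flow values are $O(\log n)$-bit integer multiples of $1/Q$, for a given integer $Q=n^{O(1)}$. There is an unbiased node-by-node algorithm that runs in $O(m+n^{1+\varepsilon})$ expected time on a word RAM with $\Theta(\log n)$-bit words and access to random words.*

We keep only a few edges in a dynamic tree, and postpone updates to them until their values have changed substantially. Unbiasedness ensures that this is rare.

In this section $h=\lceil8/\varepsilon\rceil$ and $B=\lceil n^{1/h}\rceil$. Hidden constants depend exponentially on $h$.

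### 5.1 Preliminaries

Although $m$ edges pass through the forest, a set of $O(Bn)$ edges covers all but a constant number of edges of every path. This set depends on the whole run and is used only in the analysis.

**Lemma 4.** *For $t\le n$, let $F_t$ be a forest on nodes $1,\dots,t$ such that deleting node $t$ leaves a subgraph of $F_{t-1}$. There is a set $E^*$ of at most $2^{h+1}Bn$ edges such that every path in every $F_t$ has at most $2^{h+1}-2$ edges outside $E^*$.*

*Proof.* For $v\le t$, let $C_t(v)$ be the component of $v$ in $F_t$ restricted to nodes $1,\dots,v$, and let $|C_t(v)|$ count its nodes. As $t$ grows, $C_t(v)$ only shrinks. Every path of $F_t$ lies in $C_t(v)$ for its newest node $v$.

Put $\lambda_i=2^{i+1}-2$. We construct sets $E_i$ of size at most $2^{i+1}Bn$ such that, whenever $|C_t(v)|\le B^i$, every path in $C_t(v)$ has at most $\lambda_i$ edges outside $E_i$. We start with $E_0=\emptyset$ and take $E^*=E_h$.

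Given $E_i$, call $u$ *big* at time $t$ if $|C_t(u)|>B^i$. A path without big nodes has at most $\lambda_i$ edges outside $E_i$.

For each $v$, let $t_v$ be the first time, if any, at which $|C_t(v)|\le B^{i+1}$. At that time, each component of $C_t(v)-v$ equals $C_t(u)$ for its newest node $u$. Fewer than $B$ of these components contain a big node. For each that does, take a shortest path from $v$ to a big node in it. No interior node of this path is big, so it has at most $\lambda_i+2=2^{i+1}$ edges outside $E_i$. Adding all these paths to $E_i$ gives $E_{i+1}$, of size at most $2^{i+2}Bn$.

We claim that for $t\ge t_v$, the path from $v$ to any big node $z$ of $C_t(v)$ lies in $E_{i+1}$. As the components only shrink, it suffices to take $t=t_v$. We use induction on $v$. If $z\ne v$, it lies in one of the components $C_t(u)$ above, and $t_u\le t$. Let $z_0$ be the big node chosen in that component. The path from $v$ to $z_0$ was added, and the paths from $u$ to $z_0$ and to $z$ lie in $E_{i+1}$ by induction. Their union contains the path from $v$ to $z$.

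So when $|C_t(v)|\le B^{i+1}$, the part of any path in $C_t(v)$ between its first and last big nodes lies in $E_{i+1}$. Each end contributes at most $\lambda_i+1$ other edges, and $2\lambda_i+2=\lambda_{i+1}$. $\square$

We will insert the edges of a new node one at a time. A path in the middle of step $t$ consists of at most two paths of $F_{t-1}$ and two edges at $t$. So at every moment, every path has at most $\lambda=2^{h+2}$ edges outside $E^*$.

### 5.2 Data structure

Each forest edge is either *loose* or *settled*. It starts loose, and once settled it stays so until it becomes integral. On the settled forest we maintain a dynamic form of tree shortcutting [Chazelle, 1987].

**Lemma 5.** *For some $K=O(B^2\log^2n)$, we can maintain a family of paths, called shortcuts, in a dynamic forest so that:*

1. *Given an edge, we can list in $O(K)$ time at most $K$ shortcuts, including all that contain it.*
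2. *In $O(1)$ time we can name the component of a node, or split the path between two connected nodes into $O(1)$ edge-disjoint shortcuts.*
3. *A link or cut creates and destroys $O(K\log n)$ shortcuts, and takes $O(K\log^2n)$ amortized time.*

*Proof.* Maintain top trees. For $0\le i\le h$, a *level-$i$ cluster* is a maximal cluster with at most $B^i$ edges. For $i\ge1$, its *parts* are the level-$(i-1)$ clusters inside it. It has $O(B\log n)$ parts, because it has fewer than $B$ minimal subclusters with more than $B^{i-1}$ edges, and each has $O(\log n)$ ancestors.

The *ports* of a level-1 cluster are all its nodes. At higher levels, the ports are the boundary nodes of the parts. Each level-$i$ cluster has a table with a shortcut, and its length, for every pair of ports. Each part points to this table and stores the indices of its own boundary nodes in it (both endpoints, if it is at level 0). An edge lies in one cluster per level, which gives (1).

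A level-$i$ cluster appears or disappears only if it or its top-tree parent is created or destroyed. So an update rebuilds $O(\log n)$ tables. Taking the lengths from a link-cut tree gives (3).

For (2), components with an edge are named by their level-$h$ clusters. Given connected nodes $u\ne v$, choose an edge at each. Let $C_i$ and $D_i$ be the level-$i$ clusters of these edges, and let $j\ge1$ be least with $C_j=D_j$. For $1\le i<j$, let $u_i$ be the last node of the $u$-$v$ path in $C_i$, and $v_i$ its first node in $D_i$. These are boundary nodes of $C_i$ and $D_i$. The path visits
$$u,\ u_1,\dots,u_{j-1},\ v_{j-1},\dots,v_1,\ v$$
in this order, and consecutive nodes in the list are equal or joined by a shortcut. Try all of the at most $4^h$ choices of boundary nodes. Each gives a $u$-$v$ walk, and a shortest one is the path. $\square$

We now describe how flow is stored. Let $x_e\in\{0,\dots,Q\}$ be $f'(e)-\lfloor f(e)\rfloor$ in units of $1/Q$. A loose edge stores $x_e$ directly.

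A settled edge stores a *reference value* $r_e$, initially $x_e$, with *slack* $s_e=\min(r_e,Q-r_e)\ge1$. It also has a *drift* $z_e$, initially 0, kept in a link-cut tree. A shortcut $\sigma$ stores an integer *pending flow* $y_\sigma$, initially 0. We maintain
$$x_e=r_e+z_e+\sum_{\sigma\ni e}\pm y_\sigma,$$
with signs given by orientation. As in threshold monitoring [Cormode et al., 2011], we share out the slack. Shortcut $\sigma$ has *budget*
$$b_\sigma=\Big\lceil\min_{e\in\sigma}s_e/(8K)\Big\rceil.$$
Between pushes we keep the invariant
$$|z_e|<s_e/2,\qquad|y_\sigma|<b_\sigma.\tag{$*$}$$
Since $b_\sigma-1<s_e/(8K)$ for $e\in\sigma$, the pending flows through $e$ total less than $s_e/8$ in absolute value.

Two operations restore the invariant.

- $Flush(\sigma)$: Add $y_\sigma$ to the drifts along $\sigma$ and set $y_\sigma=0$. Put in a queue every edge of $\sigma$ with $|z_e|\ge s_e/2$ that is not already there. Path minima of $s_e/2\pm z_e$, with queued edges masked, find these edges in $O(\log n)$ time each.
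- $Refresh(e)$: Flush the shortcuts listed for $e$, so that $x_e=r_e+z_e$. If $x_e\in\{0,Q\}$, report $e$ and cut it. Otherwise set $r_e=x_e$ and $z_e=0$, and recompute the budgets of these shortcuts. Then remove $e$ from the queue.

Before any link or cut of the settled forest, we flush the shortcuts it will destroy. We always empty the queue by refreshes before the next push. Neither operation changes any $x_e$.

### 5.3 Algorithm

Contract the components of the settled forest. The loose edges form a forest on these components, and we store it with parent pointers. When a component splits, the piece incident to its parent edge keeps the pointer and the other becomes a root. If it had no parent, both pieces are roots.

To insert a fractional edge between the new node $v$ and a node $u$:

1. Walk from the component of $v$ to its root. If the walk has more than $2\lambda$ loose edges, settle them all. Otherwise reverse its pointers. In either case $v$ is now in a root component.
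2. Walk from the component of $u$ to its root, again settling all the loose edges if there are more than $2\lambda$. If the roots differ, go to step 5.
3. The new edge closes a cycle. Write it as $O(1)$ loose edges, including the new one, and $O(1)$ edge-disjoint shortcuts. Let $a,a'\ge1$ be the largest amounts that can be pushed forward and backward while keeping loose values in $[0,Q]$ and every $|y_\sigma|\le b_\sigma$. Push $\xi=a$ with probability $a'/(a+a')$, and $\xi=-a'$ otherwise.
4. Flush every *exhausted* shortcut, meaning one with $|y_\sigma|=b_\sigma$, and then empty the queue. Report and remove the integral loose edges. If the cycle has lost no edge, return to step 3.
5. If the new edge is still fractional, make it the parent edge of the component of $v$.

### 5.4 Analysis

*Proof of Theorem 3.* We begin with correctness. A settled edge $e$ of the cycle lies in exactly one of the chosen shortcuts $\sigma$, and $|\xi|\le2b_\sigma-1<s_e/4+1$. By $(*)$, after the push
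$$|x_e-r_e|<s_e/2+s_e/8+s_e/4+1<s_e+1.$$
By integrality $|x_e-r_e|\le s_e$, so $x_e\in[0,Q]$.

Step 4 restores $(*)$, which implies that every remaining settled edge is fractional. So all edges that become integral are reported. Each push has conditional mean zero, so each $x_e$ is a bounded martingale. Given the termination proved below, the algorithm is unbiased.

Next we count settled edges. The loose edges of a walk lie on one path of the forest. When we settle more than $2\lambda$ of them, more than half belong to $E^*$. So at most $U=2^{h+2}Bn$ edges are ever settled.

We count exhaustions and refreshes with two potentials. For a push, condition on the past and put
$$V=\sum_{e}\mathbf E[\xi^2]/s_e^2,$$
where $e$ ranges over the settled edges of the cycle.

The first potential is $\Phi=\sum_{e\text{ settled}}\phi(x_e)$, where $\phi(x)=\ln(1+x)+\ln(1+Q-x)$. On the interval $|x-r_e|\le s_e$ we have $\min(x,Q-x)\le2s_e$, so $\phi''(x)\le-1/(9s_e^2)$. A push therefore lowers $\Phi$ by at least $V/18$ in expectation. Apart from pushes, $\Phi$ rises only when an edge is settled, and then by at most $2\ln(Q+1)$. Since $\Phi\ge0$,
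$$\mathbf E\Big[\sum_{\text{pushes}}V\Big]\le36\,U\ln(Q+1).$$

The second potential is
$$\Psi=\sum_\sigma(y_\sigma/b_\sigma)^2+\sum_{e\text{ settled}}\big((x_e-r_e)/s_e\big)^2.$$
It starts at 0 and rises only in pushes, because a budget changes only when its pending flow is 0. Each shortcut $\sigma$ of the cycle contains an edge with $1/b_\sigma\le8K/s_e$, and these edges are distinct. So a push raises $\Psi$ by at most $65K^2V$ in expectation.

Flushing an exhausted shortcut lowers $\Psi$ by 1. When an edge $e$ is queued, no shortcut through it is still exhausted, since the exhausted shortcuts are edge-disjoint and are flushed first. Thus $|x_e-r_e|>s_e/2-s_e/8$, and refreshing $e$ lowers $\Psi$ by at least $9/64$.

Hence the expected number of exhaustions and refreshes is $O(K^2U\log Q)$. Formally, we apply both potential bounds to the first $N$ pushes and let $N$ grow. A push that exhausts no shortcut makes a loose edge integral, so there are at most $m$ such pushes. In particular, the algorithm terminates almost surely.

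A push takes $O(1)$ expected time, using rejection sampling for the random choice. A walk takes $O(1)$ time, plus $O(1)$ for each edge it settles. An exhaustion or refresh accounts for $O(K\log n)$ time. Each of the at most $2U$ links and cuts takes $O(K\log^2n)$, including the new budgets. The expected total is
$$O(m+K^3U\log Q\log n)=O(m+nB^7\log^8n)=O(m+n^{1+\varepsilon}).\qquad\square$$

## References

Alstrup, S., Holm, J., de Lichtenberg, K., and Thorup, M. (2005). Maintaining information in fully dynamic trees with top trees. *ACM Transactions on Algorithms*, 1(2). arXiv:cs/0310065.

Chazelle, B. (1987). Computing on a free tree via complexity-preserving mappings. *Algorithmica*, 2.

Cohen, E. (1995). Approximate max-flow on small depth networks. *SIAM Journal on Computing*, 24(3).

Cormode, G., Muthukrishnan, S., and Yi, K. (2011). Algorithms for distributed functional monitoring. *ACM Transactions on Algorithms*, 7(2).

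Kang, D. and Payor, J. (2015). Flow rounding. arXiv:1507.08139. A version treating the costed problem is titled *Rounding fractional flows in $O(m\log\frac{n^2}{m})$*.

Pătraşcu, M. and Demaine, E. D. (2006). Logarithmic lower bounds in the cell-probe model. *SIAM Journal on Computing*, 35(4). arXiv:cs/0502041.

Pătraşcu, M. and Thorup, M. (2011). Don't rush into a union: take time to find your roots. In *STOC*. arXiv:1102.1783.

Sleator, D. D. and Tarjan, R. E. (1983). A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26(3).

Yu, H. (2016). Cell-probe lower bounds for dynamic problems via a new communication model. In *STOC*. arXiv:1512.01293.
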